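# One-Bit Encoders and the Index Coding Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arbabjolfaei and Kim characterized the index coding capacity region by a multiletter expression whose $r$-th term lets the server map independent inputs to $r$ bits. The first term describes what is achievable when separately encoded messages are combined, symbol by symbol, by one Boolean function. The natural choice for this function is the parity of a clique, which is optimal for uniform inputs if only the bits decoded with certainty are counted. We show that it can otherwise be polynomially far from optimal. For infinitely many $n$, there is a directed side information graph on $n$ vertices for which one Boolean function exceeds the sum rate of fractional clique covering by a factor of $n^{c}$, where $c=3\cdot10^{-7}$. Conversely, for every graph, the squares of the rates in the first term are achievable by fractional clique covering. For a problem with 34 messages, the first term also contains a boundary point of the capacity region that linear codes cannot approach.

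## I. Introduction

In the index coding problem of Birk and Kol [1], a server holds messages $x_i\in\{0,1\}^{t_i}$, $i\in[n]$. Receiver $i$ wants $x_i$ and already has $x(A_i)=(x_j: j\in A_i)$ for some $A_i\subseteq[n]\setminus\{i\}$. We describe the problem by the list $(i|A_i)$, or by its *side information graph* $G$, which has an edge $j\to i$ whenever $j\in A_i$. A $(\mathbf t,r)$ *index code* maps the messages to $r$ broadcast bits from which each receiver, using its side information, recovers its message. The *capacity region* $\mathscr C(G)$ is the closure of the set of nonnegative tuples $\mathbf R\le\mathbf t/r$ over all such codes. Logarithms are binary unless written as $\ln$.

To determine the capacity region of a generalized lexicographic product, Arbabjolfaei and Kim [2, Th. 2] first proved that $\mathscr C(G)$ is the closure of $\bigcup_{r\ge1}\mathscr C_r(G)$. Here $\mathscr C_r(G)$ consists of the nonnegative tuples with
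$$
R_i\le \frac1r\, I(U_i;V\mid U(A_i)),\qquad i\in[n], \tag{1}
$$
for some independent $U_1,\dots,U_n$ and some $V=f(U_1,\dots,U_n)$, each taking at most $2^r$ values. In [2] these regions serve as a tool in a converse proof. We ask how much the first of them achieves by itself.

The region $\mathscr C_1(G)$ has a simple operational meaning. Each message is protected by its own long binary error-correcting code, and the server combines the $n$ codewords by applying the same Boolean function at every position. If this function is the parity of a set of receivers who know each other's messages, we obtain the clique covering scheme of [1]. Time sharing then gives fractional clique covering [3].

There are two reasons to expect that no Boolean function does much better. A one-bit zero-error code can serve only a clique. Moreover, if mutual information in (1) is replaced by normalized variance, Parseval's identity shows that clique parities are exactly optimal (Section IV).

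Our main result, Theorem 1, shows that a Boolean function can nevertheless gain a polynomial factor. Theorem 2 limits the gain to a square root of the broadcast rate, and Theorem 3 shows that for uniform inputs the gain requires soft information at the receivers. The exponent in Theorem 1 is very small, and we do not determine the best one.

The closest earlier results concern zero-error codes with longer outputs. Such codes can be far better than clique covering, and nonlinear codes can be far better than linear ones [4], [5]. In the other direction, a short code forces a small clique cover [6], [7]. The information carried by one Boolean function has been studied for noisy observations of its input, following Courtade and Kumar [8]. We know of no earlier study of $\mathscr C_1(G)$.

The graphs in Theorem 1 build on the vector-pair graphs of Peeters [9] (see also [7]). The main task is to bound their clique number, which takes two steps. Lemma 1 concerns product sets over a prime field that omit one symbol. It uses the tensorization method applied to additive energies in [10], [11]. Lemma 2 splits a random set into independent sparser sets, as Bollobás and Thomason did for thresholds [12].

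Section II states the results and Section III gives examples. Section IV proves the outer bounds, Section V proves Theorem 1, and Section VI lists open questions. The two lemmas are proved in the Appendices.

## II. Main Result

### A. Cliques and the One-Bit Broadcast Rate

**Definition 1.** A *clique* of $G$ is a possibly empty set of vertices, any two of which are joined in both directions. The largest size of a clique is $\omega(G)$. The *fractional clique covering region* $\mathscr K(G)$ is the convex hull of the indicator vectors of the cliques.

The region $\mathscr K(G)$ is closed under decreasing coordinates within the nonnegative orthant. Its largest sum rate is $\omega(G)$, and clique parities show that $\mathscr K(G)\subseteq\operatorname{conv}\mathscr C_1(G)$.

**Definition 2.** The *fractional clique cover number* $\bar\chi_f(G)$ is the reciprocal of the largest $R$ with $(R,\dots,R)\in\mathscr K(G)$. The *one-bit broadcast rate* $\beta^{(1)}(G)$ is the reciprocal of the largest $R$ with $(R,\dots,R)\in\operatorname{conv}\mathscr C_1(G)$.

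### B. Main Result

Throughout, $\delta=10^{-7}$.

**Theorem 1.** *For infinitely many $n$, there are a directed side information graph $G$ on $n$ vertices and a function $f:\{0,1\}^n\to\{0,1\}$ such that, for independent uniform bits $U_1,\dots,U_n$,*
$$
\sum_{i=1}^n I\big(U_i;f(U_1,\dots,U_n)\mid U(A_i)\big)\ \ge\ n^{3\delta}\,\omega(G).
$$

The following two outer bounds hold for every graph.

**Theorem 2.** *If $\mathbf R\in\mathscr C_1(G)$, then $(R_1^2,\dots,R_n^2)\in\mathscr K(G)$. For every $r$, if $\mathbf R\in\mathscr C_r(G)$, then*
$$
(R_1^2,\dots,R_n^2)\in(\log e)^2\,\frac{2^r-1}{r^2}\,\mathscr K(G).
$$

**Theorem 3.** *Let the $U_i$ be independent and uniform on $\{0,1\}^{t_i}$, and let $V=f(U_1,\dots,U_n)$ take at most $2^r$ values. Let $c_i$ be the expected number of bits of $U_i$ that are determined by the observed values of $V$ and $U(A_i)$. Then*
$$
(c_1,\dots,c_n)\in(2^r-1)\,\mathscr K(G).
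$$

For symmetric rates, the first two theorems take the following form.

**Corollary 1.** *Every graph satisfies*
$$
\bar\chi_f(G)^{1/2}\le\beta^{(1)}(G)\le\bar\chi_f(G).
$$
*There are directed graphs with arbitrarily large $\bar\chi_f(G)$ for which $\beta^{(1)}(G)\le\bar\chi_f(G)^{1-\delta}$.*

*Proof.* The nonnegative tuples whose squares lie in $\mathscr K(G)$ form a convex set, so the first statement follows from Theorem 2.

For the second, order the rates in Theorem 1 as $R_1\ge\dots\ge R_n$. Some $m$ satisfies $mR_m\ge\sum_iR_i/(1+\ln n)$. Let $G'$ be the subgraph induced on $[m]$. Since the inputs are independent, revealing $U_{m+1},\dots,U_n$ to the receivers in $[m]$ cannot lower their mutual informations. Treating these inputs as a time-sharing variable gives $\beta^{(1)}(G')\le1/R_m$. Since $m/\omega(G)\le\bar\chi_f(G')\le n$, for large $n$ we have
$$
\frac{\bar\chi_f(G')}{\beta^{(1)}(G')}\ge\frac{n^{3\delta}}{1+\ln n}\ge n^\delta\ge\bar\chi_f(G')^{\delta}.
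$$
As $\beta^{(1)}(G')\ge1$, this also gives $\bar\chi_f(G')\ge n^\delta$. ∎

The first term of the multiletter expression can therefore be far ahead of the first logarithmically many terms of the operational definition.

**Corollary 2.** *On the graphs of Theorem 1, the largest sum rate in $\mathscr C_1(G)$ is at least $n^\delta$ times that of any time sharing among $(\mathbf t,r)$ index codes, linear or not, with $r\le2\delta\log n$.*

*Proof.* By Theorem 3, each such code has $\sum_it_i/r\le2^r\omega(G)\le n^{2\delta}\omega(G)$. ∎

**Remark 1.** It matters that $V$ is charged a full bit. If $V$ is binary and nonconstant, the input alphabets are arbitrary finite sets, and $1/r$ in (1) is replaced by $1/H(V)$, then the closure of the resulting region is all of $\mathscr C(G)$.

These rates are achieved by compressing the sequence of $V$'s in the scheme of [2]. Conversely, take a $(\mathbf t,r)$ code, with $r\le\sum_it_i$ without loss of generality. For uniform messages, let $V$ indicate a set of density $2^{-r}$ on which the encoder is constant. Then $I(U_i;V\mid U(A_i))\ge2^{-r}t_i$ and $H(V)\le2^{-r}(r+\log e)$. Repeating the code makes the term $\log e$ negligible.

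## III. Examples

### A. Four Messages

Consider the problem $(0|\emptyset),(1|0,2),(2|0,3),(3|0,1)$. It has no two-way edge, so clique covering has sum rate 1. Take uniform inputs and
$$
V=U_0\oplus\mathbf 1\{U_1=U_2=U_3\}.
$$
With $h$ the binary entropy function, the rates are $R_0=1-h(1/4)$ and $R_1=R_2=R_3=h(1/4)-1/2$. Their sum is $2h(1/4)-1/2>1.12$.

### B. Dependence on the Number of Output Bits

Let the vertices be the pairs $(a,v)\in\mathbb F_2^r\times\mathbb F_2^r$ with $a\cdot v=1$, so that $n=(2^r-1)2^{r-1}$. Receiver $(a,v)$ knows another message $(a',v')$ iff $a\cdot v'=1$. This is a directed version of the graph in [9]. The $r$-bit vector $\sum x_{(a,v)}v$ delivers one bit to every receiver, who takes its inner product with $a$.

Suppose that the first components of a clique span a space of dimension $d$. Then at most $2^{d-1}$ first components and at most $2^{r-d}$ second components occur. Hence $n/\omega\ge2^r-1$. Thus the factor in Theorem 3 is optimal for every $r$, and the factor in Theorem 2 is optimal up to $(\log e)^2$.

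### C. Beyond Linear Codes

The graphs of Theorem 1 have linear codes with longer outputs that are much better than any single bit. On other graphs a single bit beats all linear codes. The next example forces a set function to be a rank function, in the manner of the matroid constructions in [5], [13].

**Proposition 1.** *There is a 34-message problem $G$ and a tuple in $\mathscr C_1(G)$ that lies on the boundary of $\mathscr C(G)$ and outside the closed convex hull of the rates achieved by vector linear codes over finite fields.*

*Proof.* The messages are $0$, $*$, and four groups
$$
\Gamma_i=\{(i,A):A\subseteq[4]\setminus\{i\}\},\qquad i\in[4].
$$
Write $\Gamma_A=\bigcup_{j\in A}\Gamma_j$. Receiver $0$ knows nothing, and receiver $*$ knows all other messages. Receiver $(i,A)$ knows message $0$, all of $\Gamma_A$, and the rest of $\Gamma_i$.

Let $U_*\sim\mathrm{Bern}(\epsilon)$, let all other inputs be uniform bits, and let $Z_i$ be the parity of the inputs in $\Gamma_i$. Put
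$$
W=U_*\cdot\mathbf 1\{Z_3=Z_1\wedge Z_2,\ Z_4=Z_1\vee Z_2\},\qquad V=U_0\oplus W.
$$
With $F(A)=I(Z_A;W)$, the rates in (1) are
$$
R_0=1-H(W),\qquad R_{(i,A)}=F(A\cup\{i\})-F(A),\qquad R_*=H(W)-F([4]).
$$

Now take any code with rates $\mathbf R'$, uniform messages $X$, and a broadcast $Y$ whose alphabet has logarithmic size $r$. Put $F'(A)=I(X(\Gamma_A);Y\mid X_0)/r$. The chain rule and decodability give
$$
F'(A\cup\{i\})-F'(A)\ge R'_{(i,A)},\qquad R'_0+F'([4])+R'_*\le1. \tag{2}
$$
Summing along a maximal chain of subsets of $[4]$ gives an outer bound on $\mathscr C(G)$ that $\mathbf R$ meets with equality. Thus $\mathbf R$ is a boundary point.

For a set function $g$, define
$$
\square g=g(13)+g(14)+g(23)+g(24)+g(34)-g(3)-g(4)-g(12)-g(134)-g(234).
$$
This vanishes for additive $g$. Ingleton's inequality [14] states that $\square g\ge0$ when $g(A)$ is the dimension of the sum of the subspaces indexed by $A$ in a family of four subspaces. For a linear code, $H(X(\Gamma_A)\mid Y,X_0)$ is a positive multiple of such a function. Hence $\square F'\le0$.

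This condition and (2) are preserved by convex combinations and limits. If $\mathbf R$ were in the closed convex hull of the linear rates, then (2) would be tight along every maximal chain. This would force $F'=F$, and so $\square F\le0$.

Let $\tilde Z$ have the law of $(Z_1,\dots,Z_4)$ given $W=1$, which is the four-atom distribution of [15]. Then
$$
F(A)=\tfrac{\epsilon}{4}\big(|A|-H(\tilde Z_A)\big)+O(\epsilon^2).
$$
The quantities $I(\tilde Z_1;\tilde Z_2)$, $I(\tilde Z_3;\tilde Z_4|\tilde Z_1)$ and $I(\tilde Z_3;\tilde Z_4|\tilde Z_2)$ all vanish. Therefore $\square F=\frac\epsilon4I(\tilde Z_3;\tilde Z_4)+O(\epsilon^2)$, which is positive for small $\epsilon>0$. ∎

## IV. Outer Bounds on the Multiletter Regions

### A. Proof of Theorem 2

A real function $g$ of independent inputs has an orthogonal decomposition $g=\sum_{S\subseteq[n]}g_S$ such that $\mathsf E[g\mid U(A)]=\sum_{S\subseteq A}g_S$ for every $A$ [16, Sec. 8.3]. Put
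$$
\Delta_ig=\mathsf E[g\mid U_i,U(A_i)]-\mathsf E[g\mid U(A_i)].
$$
Then $\|\Delta_ig\|_2^2$ is the sum of $\|g_S\|_2^2$ over the sets with $i\in S\subseteq A_i\cup\{i\}$. For each $S$, the indices $i$ with this property form a clique. Hence
$$
\big(\|\Delta_ig\|_2^2\big)_{i\in[n]}\in\operatorname{Var}(g)\,\mathscr K(G). \tag{3}
$$

Fix $i$ and condition on a value of $U(A_i)$. Let $m_v$ and $\sigma_v^2$ be the conditional mean and variance of $g_v=\mathsf P\{V=v\mid U_i,U(A_i)\}$, omitting values with $m_v=0$. By Jensen's inequality, the mutual information under this conditioning is
$$
\sum_v\mathsf E\Big[g_v\log\frac{g_v}{m_v}\Big]\le\sum_vm_v\log\Big(1+\frac{\sigma_v^2}{m_v^2}\Big)=\sum_v\sigma_v\,\psi\Big(\frac{\sigma_v}{m_v}\Big), \tag{4}
$$
where $\psi(x)=\log(1+x^2)/x$ and $\psi(0)=0$. Since $\psi\le\log e$, averaging over $U(A_i)$ and applying the Cauchy–Schwarz inequality gives
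$$
(rR_i)^2\le(\log e)^2\,2^r\sum_v\|\Delta_i\mathbf 1\{V=v\}\|_2^2 .
$$
The variances of these indicators sum to at most $1-2^{-r}$, so (3) proves the bound for general $r$.

For $r=1$, we have $\sigma_0=\sigma_1=\sigma$ with $\sigma^2\le m_0m_1$. We claim that $\psi(x)+\psi(y)\le2$ whenever $xy\le1$. The function $\psi$ increases on $[0,1]$ and $\psi(1)=1$, so it suffices to treat $x\ge1$ and $y=1/x$. With $m=1/(1+x^2)$,
$$
\psi(x)+\psi(1/x)=\frac{h(m)}{\sqrt{m(1-m)}}\le2,
$$
by the standard bound $h(m)\le2\sqrt{m(1-m)}$ [17]. Thus (4) is at most $2\sigma$, and $R_i^2\le4\|\Delta_iV\|_2^2$. Since $\operatorname{Var}(V)\le1/4$, the result follows from (3). ∎

### B. Proof of Theorem 3

Write $u^b$ for the input $u$ with the bit in position $b$ flipped. For each $v\ne f(u)$, let $K(u,v)$ be the set of positions $b$ such that $f(u^b)=v$ and the receiver who wants bit $b$ is certain of it on input $u^b$.

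Let $b\ne b'$ belong to $K(u,v)$, with receivers $i$ and $i'$. The inputs $u^b$ and $u^{b'}$ have the same output and differ exactly in positions $b$ and $b'$. Receiver $i$ must distinguish them, so $i'\in A_i$. By symmetry, the positions in $K(u,v)$ belong to distinct receivers, and these receivers form a clique.

If bit $b$ is certain on input $u^b$, then $f(u^b)\ne f(u)$, so $b$ lies in exactly one of the sets $K(u,v)$. There are at most $2^r-1$ such sets. Sum the indicator vectors of their cliques and average over uniform $u$. Since $u^b$ is also uniform, the result is $(c_1,\dots,c_n)$. ∎

## V. Proof of Theorem 1

Informally, (4) suggests that a receiver's rate behaves like its share of the variance divided by its conditional probability of $V=1$. The shares are limited by (3). We will therefore make each receiver's signal arrive when its side information says that $V=1$ is exceptionally unlikely.

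### A. The Construction

Fix
$$
p=41,\qquad L=153,\qquad M=270000,\qquad \Lambda=\mathbb F_p\setminus\{20\},\qquad \zeta=e^{2\pi\sqrt{-1}/p}.
$$
Note that $L\ge p\ln p$. Let $k$ be large and $N=Mk$. Below, $J$ denotes a $k$-subset of $[N]$. The symbols $c$ and $C$ denote positive constants that are independent of $k$ and may change from line to line.

*Tags.* Let $Q$ be the least power of $p$ with $Q\ge\binom Nk$, and choose distinct elements $\alpha_J\in\mathbb F_Q$. Let $\mathcal Y$ be the space of polynomials over $\mathbb F_Q$ of degree less than $2L$. Put
$$
\tau_J(y)=\operatorname{Tr}_{\mathbb F_Q/\mathbb F_p}y(\alpha_J),\qquad y\in\mathcal Y .
$$
These maps are $\mathbb F_p$-linear. By interpolation, for uniform $y$ their values are uniform and $2L$-wise independent.

*The graph.* Let $\mathcal S=\mathbb F_p^N\times\mathcal Y$ and $\mathcal S_J=\{(z,y)\in\mathcal S:z_J=0\}$. A *label* is a pair $(J,a)$ with $a\in\Lambda^{[N]\setminus J}$. It defines the linear form
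$$
\ell_{J,a}(z,y)=\sum_{l\notin J}a_lz_l+\tau_J(y).
$$
The vertices of $G$ are the triples $(J,a,v)$ with $v\in\mathcal S_J$ and $\ell_{J,a}(v)=1$. Receiver $(J,a,v)$ knows every other message $(J',a',v')$ except those for which
$$
v'\in\mathcal S_J\quad\text{and}\quad\ell_{J,a}(v')=0. \tag{5}
$$

Each label has $D=p^{N-k-1}|\mathcal Y|$ vertices. Since $\binom Nk\le(eM)^k\le2^{20k}$, for large $k$ we have
$$
n\le 2^{20k}\,p^{2N}\,(p\,2^{20k})^{2L}\le2^{3\cdot10^6k}. \tag{6}
$$

*The function.* Put $J(z)=\{l:z_l\in\{0,1\}\}$. Define $\varphi:\mathcal S\to\{0,1\}$ by
$$
\varphi(z,y)=1\iff|J(z)|=k\ \text{ and }\ \tau_{J(z)}(y)=0 .
$$
Let $v_i$ be the third component of vertex $i$, and regard the input bits as elements of $\mathbb F_p$. We will take
$$
f(u)=\varphi\Big(s_0+\sum_iu_iv_i\Big)
$$
for a suitable fixed $s_0\in\mathcal S$.

### B. Proof of Achievability

Let $S_0$ be uniform on $\mathcal S$ and independent of the inputs. Put $S=(Z,Y)=S_0+\sum_iU_iv_i$ and $V=\varphi(S)$. Then $S$ is uniform and independent of the inputs.

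Consider a receiver $i$ with label $(J,a)$, and write $\ell=\ell_{J,a}$. By (5), the vector $S_0+\sum_{j\in A_i}U_jv_j$ reveals both $Z_J$ and $\ell(S)-U_i$. From $S_0$, $U(A_i)$ and $V$, the receiver can therefore recognize the event
$$
\mathcal E=\{V=1,\ Z_J\in\{0,1\}^J\}=\{J(Z)=J,\ \tau_J(Y)=0\}.
$$
This event is independent of $U_i$, and
$$
\mathsf P(\mathcal E)=\frac1p\Big(\frac2p\Big)^k\Big(\frac{p-2}p\Big)^{N-k}.
$$
Since $U_i$ is independent of $(S_0,U(A_i))$, data processing gives
$$
I(U_i;V\mid U(A_i),S_0)\ge\mathsf P(\mathcal E)\,I\big(U_i;\ell(S)-U_i\mid\mathcal E\big).
$$
Given $\mathcal E$, the laws of $\ell(S)$ and $\ell(S)-1$ are at $L^1$ distance at least $|1-\zeta|\,|\mathsf E[\zeta^{\ell(S)}\mid\mathcal E]|$. By Pinsker's inequality, the last mutual information is at least $c\,|\mathsf E[\zeta^{\ell(S)}\mid\mathcal E]|^2$.

Given $\mathcal E$, the coordinates $Z_l$ with $l\notin J$ are independent copies of a uniform element $\xi$ of $\mathbb F_p\setminus\{0,1\}$. Consequently,
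$$
I(U_i;V\mid U(A_i),S_0)\ge c\Big(\frac2p\Big)^k\prod_{l\notin J}w(a_l),
\qquad w(b):=\frac{p-2}{p}\,\big|\mathsf E\zeta^{b\xi}\big|^2. \tag{7}
$$
Parseval's identity gives $\sum_{b\in\mathbb F_p}w(b)=1$. The frequency omitted from $\Lambda$ carries very little of this mass:
$$
w(20)=\frac{|1+\zeta^{20}|^2}{p(p-2)}=\frac{4\sin^2(\pi/82)}{41\cdot39}\le\frac{\pi^2}{41^3\cdot39}<\frac1M .
$$

Summing (7) over all vertices, we obtain
$$
\sum_iI(U_i;V\mid U(A_i),S_0)\ge cD\Big(\frac2p\Big)^k\binom Nk\Big(1-\frac1M\Big)^{N-k}\ge\frac{cD}{N+1}\Big(\frac{2M}p\Big)^k. \tag{8}
$$
The last step holds because $k$ is a most likely value of a $\mathrm{Binomial}(N,1/M)$ variable. Fix a value $s_0$ of $S_0$ for which the sum of the mutual informations is at least its average. This defines $f$.

### C. Proof of the Converse for Clique Covering

We need two lemmas, which are proved in Appendices A and B.

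**Lemma 1.** *Let $\gamma=\ln p/\ln(p-1)$. For every $\epsilon>0$ there is a constant $C_\epsilon$ such that, for all $m$, all nonempty $X\subseteq\Lambda^m$, and uniform $z\in\mathbb F_p^m$,*
$$
\mathsf P\big\{\{a\cdot z:a\in X\}\ne\mathbb F_p\big\}\le C_\epsilon(1+\epsilon)^m|X|^{-\gamma}.
$$

The point is that $\gamma>1$. If $X$ were allowed to be a subspace, the probability would equal $1/|X|$. This is the reason for omitting a frequency.

**Lemma 2.** *Let $\mathcal J$ be a family of $k$-subsets of $[N]$, and let $d(T)$ be the number of its members contained in $T$. If $T$ contains each element of $[N]$ independently with probability $1/p$, then*
$$
\sum_{J\in\mathcal J}\Big(\mathsf E\big[d(T\cup J)^{-L}\big]\Big)^{1/L}\le(pL)^k .
$$

Let $K$ be a clique of $G$, and let $\mathcal J$ be the family of sets $J$ that occur in it. For $J\in\mathcal J$, let $X_J$ and $B_J$ be the sets of vectors $a$ and $v$, respectively, that occur in $K$ together with $J$. Put $\nu_J=|B_J|/|\mathcal S_J|$. Since $|\mathcal S_J|=pD$,
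$$
|K|\le pD\sum_{J\in\mathcal J}|X_J|\,\nu_J. \tag{9}
$$
By (5) and the definition of the vertices, every label $(J',a')$ and every vector $v$ occurring in $K$ satisfy
$$
v\in\mathcal S_{J'}\ \Longrightarrow\ \ell_{J',a'}(v)\ne0. \tag{10}
$$

*One set $J$.* If $(z,y)\in B_J$, then (10) shows that the values $\sum_{l\notin J}a_lz_l$, for $a\in X_J$, all miss $-\tau_J(y)$. Apply Lemma 1 with $(1+\epsilon)^M=1.04$ to get $\nu_J\le C(1.04)^k|X_J|^{-\gamma}$. Since $\nu_J\le1$ and $1-1/\gamma\ge1/(p\ln p)\ge1/L$,
$$
|X_J|\,\nu_J\le C(1.04)^k\,\nu_J^{1-1/\gamma}\le C(1.04)^k\,\nu_J^{1/L}. \tag{11}
$$

*Different sets $J$.* For each $J'\in\mathcal J$, fix one label $(J',a')$ that occurs in $K$. Fix $J\in\mathcal J$ and $z$ with $z_J=0$. Let $m\ge1$ be the number of $J'\in\mathcal J$ with $z_{J'}=0$. For uniform $y$, let $H$ count those among them for which $\ell_{J',a'}(z,y)=0$. By (10), $(z,y)\in B_J$ requires $H=0$.

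The variable $H$ is a sum of $m$ indicators of mean $1/p$ that are $2L$-wise independent. In the expansion of its $2L$-th central moment, a term vanishes unless each of its indices occurs at least twice. At most $Cm^L$ terms remain, each at most 1 in absolute value. Hence
$$
\mathsf P\{H=0\}\le\frac{\mathsf E(H-m/p)^{2L}}{(m/p)^{2L}}\le Cm^{-L}.
$$
For uniform $z$ with $z_J=0$, the zero set of $z$ is distributed as $T\cup J$ in Lemma 2. Averaging over $z$ gives
$$
\nu_J\le C\,\mathsf E\big[d(T\cup J)^{-L}\big]. \tag{12}
$$

Combining (9), (11), (12) and Lemma 2 yields
$$
\omega(G)\le CD\,(1.04\,pL)^k .
$$
By (8), the sum rate of $f$ divided by $\omega(G)$ is therefore at least
$$
\frac{c}{N+1}\Big(\frac{2M}{1.04\,p^2L}\Big)^k\ge\frac{c\,(2.01)^k}{N+1}\ge2^k
$$
for large $k$. By (6), $2^k\ge n^{3\delta}$. This proves Theorem 1. ∎

## VI. Concluding Remarks

The first term of the characterization in [2] can exceed fractional clique covering by a polynomial factor, although the two agree when information is measured by normalized variance, or by certain decoding of uniform inputs. We leave three questions open.

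- What is the largest $\theta$ for which $\beta^{(1)}(G)\ge\bar\chi_f(G)^{\theta-o(1)}$ as $\bar\chi_f(G)\to\infty$? Corollary 1 gives only $1/2\le\theta\le1-10^{-7}$.
- Is a polynomial gain possible on undirected side information graphs?
- Can one bit beat all linear codes by an unbounded factor? Proposition 1 gives only a strict separation.

## Appendix A: Proof of Lemma 1

For $g:\Lambda^m\to\mathbb C$, write $\hat g(z)=\sum_ag(a)\zeta^{a\cdot z}$. Norms in $a$ use counting measure, and norms in $z$ use the uniform probability measure.

First let $m=1$, and let $g$ be a pmf with entropy $H(g)$ in nats. The function
$$
\Phi_s(g)=e^{\gamma H(g)}\,\mathsf E|\hat g(z)|^s
$$
is continuous in $g$ and nonincreasing in $s$. It equals 1 if $g$ is a point mass. Otherwise $|\hat g(z)|<1$ for every $z\ne0$, because $p$ is prime, and so
$$
\lim_{s\to\infty}\Phi_s(g)=\frac{e^{\gamma H(g)}}p\le\frac{(p-1)^\gamma}{p}=1 .
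$$
The increasing open sets $\{\Phi_s<1+\epsilon\}$ thus cover the compact simplex of pmfs on $\Lambda$. Fix an even $s\ge4$ for which $\Phi_s<1+\epsilon$ everywhere.

Define $q$ by $1/q=1-\gamma/s$, so that $1<q\le2$. Jensen's inequality gives $\sum_ag(a)^q\ge e^{-(q-1)H(g)}$, that is, $\|g\|_q^s\ge e^{-\gamma H(g)}$. Hence
$$
\|\hat g\|_s\le(1+\epsilon)^{1/s}\|g\|_q. \tag{13}
$$
By scaling, (13) holds for all nonnegative $g$. It then holds for complex $g$, because expanding the even power shows that replacing $g$ by $|g|$ cannot decrease $\|\hat g\|_s$.

For general $m$, write $g_b=g(b,\cdot)$. Apply (13) in the first coordinate, and then Minkowski's inequality, which applies since $q\le s$:
$$
\|\hat g\|_s\le(1+\epsilon)^{1/s}\Big\|\Big(\sum_b|\hat g_b|^q\Big)^{1/q}\Big\|_s\le(1+\epsilon)^{1/s}\Big(\sum_b\|\hat g_b\|_s^q\Big)^{1/q}.
$$
By induction, $\|\hat g\|_s^s\le(1+\epsilon)^m\|g\|_q^s$. For the indicator $g$ of $X$, this reads
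$$
\mathsf E|\hat g(z)|^s\le(1+\epsilon)^m|X|^{s-\gamma}. \tag{14}
$$

If the values $a\cdot z$, for $a\in X$, miss some $b\in\mathbb F_p$, then $\sum_{t\in\mathbb F_p}\zeta^{-tb}\hat g(tz)=0$. The term $t=0$ equals $|X|$, so $|\hat g(tz)|\ge|X|/p$ for some $t\ne0$. Markov's inequality, (14), and a union bound over $t$ prove the lemma with $C_\epsilon=p^{s+1}$. ∎

## Appendix B: Proof of Lemma 2

Let $T_1,\dots,T_L$ be independent random subsets of $[N]$, each containing every element independently with probability $\rho=1/(pL)$. Their union contains each element with probability at most $1/p$, so it can be coupled to lie inside $T$. Since $d$ is increasing, for $J\in\mathcal J$ we have
$$
d(T\cup J)^{-L}\le\prod_{j=1}^Ld(T_j\cup J)^{-1}.
$$
The set $T_1\cup J$ has the law of $T_1$ conditioned on $J\subseteq T_1$. Taking expectations therefore gives
$$
\Big(\mathsf E\big[d(T\cup J)^{-L}\big]\Big)^{1/L}\le\mathsf E\big[d(T_1\cup J)^{-1}\big]=\rho^{-k}\,\mathsf E\Big[\frac{\mathbf 1\{J\subseteq T_1\}}{d(T_1)}\Big],
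$$
with the convention $0/0=0$. Summed over $J\in\mathcal J$, the fractions on the right total at most 1. ∎

## References

[1] Y. Birk and T. Kol, "Informed-source coding-on-demand (ISCOD) over broadcast channels," in *Proc. IEEE INFOCOM*, 1998.

[2] F. Arbabjolfaei and Y.-H. Kim, "Generalized lexicographic products and the index coding capacity," arXiv:1608.03689.

[3] A. Blasiak, R. Kleinberg, and E. Lubetzky, "Index coding via linear programming," arXiv:1004.1379.

[4] E. Lubetzky and U. Stav, "Non-linear index coding outperforming the linear optimum," arXiv:0806.1919.

[5] A. Blasiak, R. Kleinberg, and E. Lubetzky, "Lexicographic products and the power of non-linear network coding," arXiv:1108.2489.

[6] M. Langberg and A. Sprintson, "On the hardness of approximating the network coding capacity," *IEEE Trans. Inf. Theory*, 2011.

[7] E. Chlamtáč and I. Haviv, "Linear index coding via semidefinite programming," arXiv:1107.1958.

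[8] T. A. Courtade and G. R. Kumar, "Which Boolean functions maximize mutual information on noisy inputs?" *IEEE Trans. Inf. Theory*, 2014.

[9] R. Peeters, "Orthogonal representations over finite fields and the chromatic number of graphs," *Combinatorica*, 1996.

[10] D. Kane and T. Tao, "A bound on partitioning clusters," *Electron. J. Combin.*, 2017.

[11] J. de Dios Pont, R. Greenfeld, P. Ivanisvili, and J. Madrid, "Additive energies on discrete cubes," *Discrete Analysis*, 2023.

[12] B. Bollobás and A. Thomason, "Threshold functions," *Combinatorica*, 1987.

[13] S. El Rouayheb, A. Sprintson, and C. Georghiades, "On the index coding problem and its relation to network coding and matroid theory," arXiv:0810.0068.

[14] A. W. Ingleton, "Representation of matroids," in *Combinatorial Mathematics and Its Applications*. Academic Press, 1971.

[15] F. Matúš and M. Studený, "Conditional independences among four random variables I," *Combin. Probab. Comput.*, 1995.

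[16] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[17] J. Lin, "Divergence measures based on the Shannon entropy," *IEEE Trans. Inf. Theory*, 1991.
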